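# Characters That Separate Conjugacy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a free group of finite rank has a representation in $\mathrm{SL}_{12}(\mathbb C)$ under which two elements have equal traces only if they are conjugate. This settles the question, left open by Lawton, Louder and McReynolds, of whether any fixed dimension suffices. Such a representation also exists, in some dimension, for every right-angled Artin group and for the fundamental group of every closed hyperbolic surface or 3-manifold. Consequently, non-conjugate elements of these groups remain non-conjugate in a finite quotient whose order is polynomial in their length. The proof treats a trace as the sum–product of a factor graph and uses a tensor product, which resembles the conjunction of factor graph grammars, to build counting queries into a representation.

## 1 Introduction

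Traces are the most basic conjugacy invariants of a linear group, but they can lose information. Horowitz (1972) found arbitrarily large sets of pairwise non-conjugate elements in the free group of rank two that have equal traces under every representation in $\mathrm{SL}_2(\mathbb C)$. A small example is the pair $aababb$ and $aabbab$. Do such pairs exist in every dimension?

Any one pair can be told apart if the dimension may depend on it. Non-conjugate elements of a free group remain non-conjugate in some finite quotient, and a character of that quotient separates them. The same holds for right-angled Artin groups and their finite-index subgroups (Minasyan, 2012). These results give no dimension that works for all pairs.

Lawton et al. (2017) say that a group has *property (A)* if one representation in some $\mathrm{SL}_d(\mathbb C)$ separates all conjugacy classes by trace. They show that property (A) yields finite quotients of polynomial order, and they leave open whether free and surface groups have it. For these groups they prove a weaker statement, in which the representation depends on one of the two elements. The resulting quotients have order $n^{O(n^2)}$ for elements of length $n$, which is the best earlier bound known to us.

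Our approach can be phrased in terms of *factor graph grammars* (Chiang and Riley, 2020), in which finitely many rules describe infinitely many factor graphs. To refer to particular nodes in all these graphs at once, one writes the query as a second grammar and *conjoins* it with the first. We conjoin a grammar that checks that a word is reduced with grammars that count configurations of letters. The result does not respect inverses, but it is the leading term of a representation that does. Our results are as follows.

- We give a finite set of queries whose answers determine a word up to conjugacy (§3).
- We show how to recover the answer to any query from the characters of two representations (§4).
- We prove property (A) for free groups in every dimension $d\ge12$ (§5.1). We then prove it for right-angled Artin groups and torsion-free cubulated hyperbolic groups (§5.2–5.3), and obtain quotients of polynomial order for all of them (§5.4).

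## 2 Background

This section fixes notation for characters (§2.1), right-angled Artin groups (§2.2) and grammars (§2.3).

### 2.1 Characters

Call a finite-dimensional representation *rational* if it is defined over a field $\mathbb Q(x_1,\dots,x_m)$ of rational functions. Every such field embeds in $\mathbb C$.

**Definition 1.** A representation $\rho$ of $G$ is *separating* if $\operatorname{tr}\rho(u)=\operatorname{tr}\rho(v)$ implies that $u$ and $v$ are conjugate. The group $G$ is *finitely separated* if it has finitely many rational representations such that two elements with equal characteristic polynomials under each of them are conjugate.

The coefficients of a characteristic polynomial are, up to sign, traces of exterior powers. So using traces in place of characteristic polynomials defines the same class of groups. A characteristic polynomial also determines the traces of all powers of the matrix.

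A group has *unique roots* if $u^m=v^m$ with $m\ge1$ implies $u=v$. Such a group is torsion-free.

### 2.2 Right-angled Artin groups

**Definition 2.** Let $\Gamma$ be a finite simple graph with vertex set $V$. The *right-angled Artin group* (RAAG) $A_\Gamma$ has generators $V$ and a relation $ab=ba$ for each edge $ab$.

- A *letter* $c$ is a generator or its inverse, and $\bar c$ denotes that generator.
- Two letters are *independent* if their generators are adjacent, and *dependent* otherwise. In particular, letters with the same generator are dependent.
- A word $w=w(0)\cdots w(n-1)$ with $n\ge1$ is extended periodically to all *positions* $p\in\mathbb Z$. An *occurrence* of a generator $a$ is a position carrying $a$ or $a^{-1}$.
- A word is *cyclically reduced* if, whenever $p<q$ and $w(q)=w(p)^{-1}$, some letter strictly between $p$ and $q$ is dependent on $w(p)$. This includes the empty word.

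If $\Gamma$ has no edges, $A_\Gamma$ is free. Powers of cyclically reduced words are cyclically reduced. A shortest word representing a conjugacy class is cyclically reduced, since otherwise two letters would cancel after a rotation.

We use two known facts, both only in §5.3. First, any two shortest words representing the same conjugacy class are related by rotations and swaps of neighbouring independent letters (see Crisp et al., 2009). Second, RAAGs are residually torsion-free nilpotent (Duchamp and Krob, 1992), so they have unique roots.

### 2.3 Factor graph grammars

The *sum–product* of a factor graph is the sum, over all assignments to its variables, of the product of its factors. A factor graph grammar generates factor graphs by context-free rewriting. We need one shape of grammar, with weights in a commutative ring.

Given a matrix $\mu(c)$ for each letter, indexed by a finite set $\Omega$, let the variables range over $\Omega$ and take the rules
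$$
\mathsf S\to \mathsf X(v,v),\qquad \mathsf X(u,v)\to \mu(c)_{uv'}\,\mathsf X(v',v),\qquad \mathsf X(u,v)\to[u=v].
$$
Derivations correspond to words. The graph derived for $w$ is a cycle, and its sum–product is $\operatorname{tr}\mu(w)$, where $\mu(w)=\mu(w(0))\cdots\mu(w(n-1))$.

Conjunction runs two grammars along a common derivation and keeps the factors of both. If we pair rules with the same letter and use the product domain, the conjunction of $\mu$ and $\mu'$ has matrices $\mu(c)\otimes\mu'(c)$. For this shape of grammar it is the classical product of weighted automata.

## 3 Queries

**Definition 3.** A *query* for $\Gamma$ assigns to each letter $c$ a square matrix $\mu(c)$ over a polynomial ring $\mathbb Q[x_1,\dots,x_m]$, so that independent letters receive commuting matrices. No relation is imposed between $\mu(c)$ and $\mu(c^{-1})$.

We write $e_{ij}$ for the matrix units.

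**Example 4** (pattern queries). Suppose $\Gamma$ has no edges. For letters $c_1,\dots,c_r$, take $\Omega=\mathbb Z/r$ and
$$
\mu(c)=\sum_l x_l\,e_{ll}+z\sum_{l:\,c_l=c}e_{l-1,l}.
$$
Expanding $\operatorname{tr}\mu(w)$ gives a sum over closed walks that either stay or jump at each letter. A closed walk with exactly $r$ jumps enters each state once.

Let $0=d_1<\dots<d_r<d_{r+1}=n$, where $n$ is the length of $w$. The coefficient of $z^r\prod_l x_l^{d_{l+1}-d_l-1}$ is then
$$
\#\{p\in\mathbb Z/n:\ w(p+d_l)=c_l\text{ for }l=1,\dots,r\}.
$$
For instance, with $c_1=c_2=c_3=a$, the coefficient of $z^3x_2x_3^2$ is $1$ for $aababb$ and $0$ for $aabbab$.

The variables record distances, so the dimension depends only on the number of marked positions. A theorem from crystallography shows that six are enough.

**Theorem 5** (Grünbaum and Moore, 1995; see also Pebody, 2004). *Let $f,f':\mathbb Z/n\to\mathbb Q$. Suppose that for all $r\le6$ and all $d_1,\dots,d_r$,*
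$$
\sum_i f(i+d_1)\cdots f(i+d_r)=\sum_i f'(i+d_1)\cdots f'(i+d_r).
$$
*Then there is an $s$ such that $f'(i+s)=f(i)$ for all $i$.*

*Proof.* We include a proof in Appendix A. ∎

When $\Gamma$ has edges, swapping independent letters changes distances, and the matrices of Example 4 need not form a query. We therefore let the walk move only between dependent letters.

**Definition 6.** A *route* $R$ consists of a letter $c_0$ and *legs* $(c_l,k_l,m_l)$ for $l=1,\dots,\ell$. Here $c_{l-1}$ and $c_l$ are dependent letters, and $k_l,m_l\ge0$ are integers.

In a nonempty word $w$, the route *leads* from $p_0$ to $p_\ell$ if there are positions $p_0<\dots<p_\ell$ such that:

- $w(p_l)=c_l$ for all $l$;
- strictly between $p_{l-1}$ and $p_l$ there are exactly $k_l$ occurrences of $\bar c_l$ and exactly $m_l$ occurrences of $\bar c_{l-1}$.

We then say that $R$ *succeeds* at $p_0$. The later positions are determined by $p_0$. For $w$ of length $n$ and $j\ge1$, let $N_w(R,j)$ be the number of $p\in\{0,\dots,n-1\}$ such that $R$ leads from $p$ to $p+jn$. This number is zero unless $c_\ell=c_0$.

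**Example 7** (route queries). Fix the letters $c_0,\dots,c_\ell=c_0$ of a route with $\ell\ge1$. Take $\Omega=\mathbb Z/\ell$ and
$$
\mu(c)=\sum_l x_l^{[\bar c=\bar c_l]}\,y_l^{[\bar c=\bar c_{l-1}]}\,e_{ll}+z\sum_{l:\,c_l=c}e_{l,l+1}.
$$
The matrix $\mu(c)-I$ is supported on the rows and columns $l$ for which $\bar c\in\{\bar c_{l-1},\bar c_l\}$. These index sets are disjoint for independent letters, so $\mu$ is a query.

A closed walk along $w^j$ with exactly $\ell$ jumps follows a route with these letters, starting at the jump from state $\ell$ to state $1$. Hence the coefficient of $z^\ell\prod_l x_l^{k_l}y_l^{m_l}$ in $\operatorname{tr}\mu(w^j)$ is $jN_w(R,j)$. One query thus covers all values of the $k_l$ and $m_l$.

**Theorem 8.** *For every $\Gamma$ there is a finite set of queries with the following property. If $\operatorname{tr}\mu(w^j)=\operatorname{tr}\mu(w'^j)$ for each of these queries and all $j\ge1$, then $w$ and $w'$ are conjugate in $A_\Gamma$.*

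*Proof.* The proof uses route queries and is given in Appendix B. ∎

## 4 Conjunction

The answer to a query can change when $cc^{-1}$ is inserted into a word, so it is not a function on the group. To obtain one, we conjoin the query with a grammar that rejects cancellations.

**Definition 9.** A *gate* for $\Gamma$ is a query $E$ with entries in $\mathbb Q$ such that:

- $E(c)^2=E(c)$ and $E(c)E(c^{-1})=0$ for every letter $c$;
- $\operatorname{tr}E(w)\ne0$ for every cyclically reduced word $w$.

**Example 10.** A free group has a gate of dimension two. Choose pairwise non-parallel vectors $v_c\in\mathbb Q^2$, one for each letter. Let $\phi_c$ be the linear form with $\phi_c(v_c)=1$ and $\phi_c(v_{c^{-1}})=0$, and set $E(c)=v_c\phi_c$. For a nonempty word $w$ of length $n$,
$$
\operatorname{tr}E(w)=\prod_{p=0}^{n-1}\phi_{w(p)}(v_{w(p+1)}),
$$
which is nonzero if $w$ is cyclically reduced.

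**Example 11.** Every $\Gamma$ has a gate of dimension $3^{|V|}$. Define matrices indexed by $\{0,+,-\}$:
$$
P_+=e_{0+}+e_{++},\qquad P_-=e_{0-}+e_{--},\qquad P_0=e_{00}+e_{+0}+e_{-0}.
$$
They are idempotents of rank one, and $P_+P_-=P_-P_+=0$.

Use one tensor factor for each generator. Let $E(a^{\pm1})$ act by $P_\pm$ on the factor $a$, by $P_0$ on every other factor dependent on $a$, and by the identity elsewhere. The first condition of Definition 9 follows. For independent letters, the two matrices on any one factor are equal or include the identity, so they commute.

A nonempty product of the matrices $P_+,P_-,P_0$ has trace $0$ if $P_+$ and $P_-$ are cyclically adjacent in it, and trace $1$ otherwise. For a cyclically reduced word, the first case arises on no factor. Thus $\operatorname{tr}E(w)>0$.

The conjunction $E\otimes\mu$ can now be completed to a representation by adding terms of lower order. Reading reduced words from leading terms is in the spirit of ping-pong over a valued field (Tits, 1972).

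**Proposition 12.** *Let $E$ be a gate and $\mu$ a query. With new variables $s$ and $t$, put $\mu_s(c)=\mu(c)+sI$ and $E_0(c)=I-E(c)-E(c^{-1})$. Then*
$$
\begin{aligned}
\rho_0(c)&=tE(c)+t^{-1}E(c^{-1})+E_0(c),\\
\rho_\mu(c)&=tE(c)\otimes\mu_s(c)+t^{-1}E(c^{-1})\otimes\mu_s(c^{-1})^{-1}+E_0(c)\otimes I
\end{aligned}
$$
*define rational representations of $A_\Gamma$. If cyclically reduced words $w,w'$ have equal traces under $\rho_0$ and under $\rho_\mu$, then they have the same length and $\operatorname{tr}\mu(w)=\operatorname{tr}\mu(w')$.*

*Proof.* The determinant of $\mu_s(c)$ is monic in $s$, so the inverse exists. The matrices $E(c)$, $E(c^{-1})$ and $E_0(c)$ are mutually annihilating idempotents with sum $I$. Multiplying out gives $\rho_\mu(c)\rho_\mu(c^{-1})=I$. If $c$ and $c'$ are independent, every term of $\rho_\mu(c)$ commutes with every term of $\rho_\mu(c')$. So $\rho_\mu$ is a representation, and likewise $\rho_0$.

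For a word $w$ of length $n$, both traces are Laurent polynomials in $t$ of degree at most $n$, and
$$
[t^n]\operatorname{tr}\rho_0(w)=\operatorname{tr}E(w),\qquad [t^n]\operatorname{tr}\rho_\mu(w)=\operatorname{tr}E(w)\cdot\operatorname{tr}\mu_s(w).\tag{1}
$$
If $w$ is cyclically reduced, the first coefficient is nonzero. The first trace therefore determines $n$ and $\operatorname{tr}E(w)$. The second then determines the polynomial $\operatorname{tr}\mu_s(w)$, and we set $s=0$. ∎

## 5 Separation

We treat free groups (§5.1), RAAGs (§5.2) and groups built from RAAGs (§5.3), and then pass to finite quotients (§5.4).

### 5.1 Free groups

**Theorem 13.** *Let $F$ be free of finite rank $k$, and let $d\ge12$. If $\operatorname{tr}\rho(u)=\operatorname{tr}\rho(v)$ for every $\rho:F\to\mathrm{SL}_d(\mathbb C)$, then $u$ and $v$ are conjugate. Hence almost every such $\rho$ is separating.*

*Proof.* We first remove the condition on determinants. For a homomorphism $\chi:F\to\mathbb C^\times$, the representation $\chi^{\oplus(d-1)}\oplus\chi^{1-d}$ gives
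$$
(d-1)\chi(u)+\chi(u)^{1-d}=(d-1)\chi(v)+\chi(v)^{1-d}.
$$
Both $\chi(u)$ and $\chi(v)$ are Laurent monomials in the values of $\chi$ on the generators. Comparing coefficients shows that $\chi(u)=\chi(v)$ for all $\chi$.

Every representation of $F$ in $\mathrm{GL}_d(\mathbb C)$ is the product of such a $\chi$ and a representation in $\mathrm{SL}_d(\mathbb C)$. Smaller representations can be padded with trivial summands. So $u$ and $v$ have equal traces under every rational representation of dimension at most $12$.

Choose cyclically reduced words $w,w'$ conjugate to $u,v$. Apply Proposition 12 with the gate of Example 10 and the pattern queries with $r\le6$. The words have the same length $n$, which we may assume positive, and the same counts of all patterns on at most six positions.

Encode the letters by distinct integers, turning the words into functions $f,f':\mathbb Z/n\to\mathbb Q$. Each sum in Theorem 5 is a fixed linear combination of these pattern counts. Therefore $w'$ is a rotation of $w$.

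Thus each non-conjugate pair has equal traces only on a proper subvariety of the irreducible variety $\mathrm{SL}_d(\mathbb C)^k$. There are countably many pairs, so the union of these subvarieties has measure zero. ∎

### 5.2 Right-angled Artin groups

**Theorem 14.** *Every RAAG is finitely separated.*

*Proof.* Use the gate of Example 11, and take $\rho_0$ together with $\rho_\mu$ for each query of Theorem 8. Suppose cyclically reduced words $w,w'$ have equal characteristic polynomials under all of these. For every $j\ge1$, the words $w^j$ and $w'^j$ are cyclically reduced and have equal traces. Proposition 12 gives $\operatorname{tr}\mu(w^j)=\operatorname{tr}\mu(w'^j)$, and Theorem 8 shows that $w$ and $w'$ are conjugate. ∎

### 5.3 Virtual retracts

A *virtual retract* of a group is a retract of one of its finite-index subgroups. To reach these groups we need to descend to finite-index subgroups, ascend to finite extensions, and merge several representations into one.

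**Proposition 15.** *Let $N$ be a finite-index subgroup of $A_\Gamma$ that every endomorphism of $A_\Gamma$ maps into itself. There is a homomorphism $\iota$ from $N$ to a RAAG such that $u,v\in N$ are conjugate in $N$ whenever $\iota(u),\iota(v)$ are conjugate. In particular, $N$ is finitely separated.*

*Proof.* The construction is in Appendix C. The last claim follows by pulling back the representations of Theorem 14. ∎

**Lemma 16.** *If $G$ has unique roots and has a finitely separated subgroup $G_0$ of finite index, then $G$ is finitely separated.*

*Proof.* Let $m=[G:G_0]$, and let $M$ be the index of the normal core of $G_0$. Let $\chi=(\chi_1,\dots,\chi_q)$ be characters of rational representations that together separate the conjugacy classes of $G_0$. Each monomial of degree at most $2m$ in the $\chi_i$ is the character of a tensor product. Induce all these tensor products to $G$.

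Suppose $u,v$ have equal characteristic polynomials under the induced representations. Then $x=u^M$ and $y=v^M$ lie in the core and have equal traces. By the formula for induced characters,
$$
\sum_h P\bigl(\chi(h^{-1}xh)\bigr)=\sum_h P\bigl(\chi(h^{-1}yh)\bigr)
$$
for every polynomial $P$ of degree at most $2m$. Here $h$ runs through a left transversal containing $1$.

Choose $P$ to be a product of affine functions that is nonzero at $\chi(x)$ and vanishes at every other point appearing in the two sums. The left side is a positive integer multiple of $P(\chi(x))$. Hence $\chi(x)=\chi(h^{-1}yh)$ for some $h$. So $u^M$ and $v^M$ are conjugate in $G$, and by unique roots so are $u$ and $v$. ∎

**Lemma 17.** *Let $G$ be torsion-free and finitely separated, and suppose a finite-index subgroup of $G$ embeds in a RAAG. Then $G$ has a separating rational representation of determinant one.*

*Proof.* Take $\rho_0$ for the gate of Example 11. It has determinant one, because $E(c)$ and $E(c^{-1})$ have equal rank. By (1), its trace at any nonidentity element has positive degree in $t$ and positive leading coefficient. Restrict $\rho_0$ to the finite-index subgroup and induce it to a representation $\sigma$ of $G$. Then $\det\sigma=\pm1$.

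If $g\ne1$, some power $g^M\ne1$ lies in the normal core. The trace of $\sigma(g^M)$ is a sum of Laurent polynomials of the kind just described, so it is nonconstant. Hence some coefficient of the characteristic polynomial of $\sigma(g)$ is nonconstant.

Let $\pi(\mathbf t)$ be the direct sum of the exterior powers of $\sigma$, using a separate variable $t$ in each, and let $\psi=\operatorname{tr}\pi$. The gradient $\nabla\psi(g)$ with respect to $\mathbf t$ is zero exactly when $g=1$.

Let $\theta_1,\dots,\theta_q$ be rational representations whose traces together separate conjugacy classes. With disjoint tuples of new variables $\mathbf t_0,\dots,\mathbf t_q$, set
$$
\theta=\pi(\mathbf t_0)\oplus\bigoplus_{i=1}^q\theta_i\otimes\pi(\mathbf t_i),\qquad \rho=\theta\oplus(\det\theta)^{-1}.
$$
The determinant of $\theta$ does not involve the new variables.

Suppose $\operatorname{tr}\rho(u)=\operatorname{tr}\rho(v)$. Differentiating in $\mathbf t_0$ gives $\nabla\psi(u)=\nabla\psi(v)$. If this gradient is zero, then $u=v=1$. Otherwise, differentiating in $\mathbf t_i$ gives $\operatorname{tr}\theta_i(u)=\operatorname{tr}\theta_i(v)$ for every $i$, so $u$ and $v$ are conjugate. ∎

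**Theorem 18.** *Let $G$ have unique roots, and suppose a finite-index subgroup of $G$ is isomorphic to a virtual retract of a RAAG. Then $G$ is finitely separated and has a separating representation in some $\mathrm{SL}_d(\mathbb C)$.*

*Proof.* Let the subgroup $G_0$ be a retract of $H$, where $H$ has finite index in $A_\Gamma$. Let $B$ be the quotient of $A_\Gamma$ by the normal core of $H$. Let $N$ be the intersection of the kernels of the finitely many homomorphisms $A_\Gamma\to B$. Then $N\subseteq H$, and $N$ satisfies the hypotheses of Proposition 15.

Since $H$ has unique roots, Lemma 16 shows that $H$ is finitely separated. So is $G_0$, because elements of a retract that are conjugate in $H$ are conjugate in the retract. Lemmas 16 and 17 now apply to $G$. Finally, embed the field of definition in $\mathbb C$. ∎

**Corollary 19.** *The following groups satisfy the hypotheses of Theorem 18, and so have property (A):*

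1. *RAAGs and their finite-index subgroups.*
2. *Torsion-free hyperbolic groups that act properly and cocompactly on a CAT(0) cube complex.*
3. *Fundamental groups of closed hyperbolic surfaces and closed hyperbolic 3-manifolds.*

*Proof.* Case 1 follows because RAAGs have unique roots.

A group in case 2 has a finite-index subgroup that is the fundamental group of a compact special cube complex (Agol, 2013). It therefore has a finite-index subgroup that is a virtual retract of a RAAG (Haglund and Wise, 2008). It has unique roots because centralizers of its nonidentity elements are infinite cyclic.

The groups in case 3 belong to case 2. For surfaces this is classical. For 3-manifolds it is due to Kahn and Markovic (2012) and Bergeron and Wise (2012). ∎

### 5.4 Finite quotients

Fix a finite generating set of $G$. Let $\mathrm{Conj}_G(n)$ be the least number such that any two non-conjugate elements of length at most $n$ remain non-conjugate in some quotient of at most that order. The passage from property (A) to a polynomial bound is due to Lawton et al. (2017). We give the argument in order to record an exponent.

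**Theorem 20.** *For every group $G$ in Theorem 18, $\mathrm{Conj}_G(n)$ is bounded by a polynomial. For a free group of finite rank it is $O(n^{144})$.*

*Proof.* Take finitely many rational representations, of dimension at most $d$, whose traces together separate conjugacy classes. For a free group, the proof of Theorem 13 gives $d=12$. Write the matrices of all generators and their inverses over a common denominator $f\in\mathbb Z[\mathbf x]$.

Let $u,v$ be non-conjugate and of length at most $n$. For one of these representations $\rho$,
$$
P=f^{\,n+1}\bigl(\operatorname{tr}\rho(u)-\operatorname{tr}\rho(v)\bigr)
$$
is a nonzero multiple of $f$ in $\mathbb Z[\mathbf x]$. For a constant $C$, it has degree at most $Cn$ and coefficients of absolute value at most $e^{Cn}$.

By Chebyshev's estimates, the product of the primes in $(Cn,C'n]$ exceeds $e^{Cn}$ for a suitable constant $C'$. So $P$ is nonzero modulo one such prime $p$. Since $\deg P<p$, it is nonzero at some point over $\mathbb F_p$, and $f$ is nonzero there too. Evaluating at this point gives a homomorphism $G\to\mathrm{GL}_d(\mathbb F_p)$ under which $u$ and $v$ have different traces. Its image has order at most $(C'n)^{d^2}$. ∎

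## 6 Conclusion

Conjunction with a gate lets a representation of fixed dimension answer counting queries about reduced words, and finitely many queries determine a conjugacy class. Horowitz's coincidences therefore disappear from dimension twelve on. We have not decided whether they occur in dimensions three through eleven. Our results also leave out groups with torsion, and the dimensions produced by Theorem 18 are very large.

## Broader Impact

These are results in pure mathematics, of use mainly in the study of linear representations and finite quotients of groups. We foresee no harmful application.

## A Proof of Theorem 5

Let $\zeta$ be a primitive $n$th root of unity, and let $\hat f(j)=\sum_i f(i)\zeta^{ij}$. If $j_1+\dots+j_r=0$ in $\mathbb Z/n$, then
$$
\prod_l\hat f(j_l)=\frac1n\sum_{d_1,\dots,d_r}\zeta^{\sum_l d_lj_l}\sum_i\prod_l f(i+d_l).
$$
For $r\le6$ these products therefore agree for $f$ and $f'$.

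The case $r=2$ shows that the two transforms have the same support $S=-S$. On $S$, let $\varphi=\hat f'/\hat f$. Then $\varphi(-j)=\varphi(j)^{-1}$, and more generally:

> $(*)$ If two sums of elements of $S$ are equal and have at most six terms in total, the corresponding products of values of $\varphi$ are equal.

Let $C$ be a subgroup of $\mathbb Z/n$ generated by an element of $S$. Since $f$ is rational-valued, the values of $\hat f$ at the generators of $C$ are Galois conjugates. So all generators of $C$ lie in $S$.

Every $x\in2C$ is a sum of two generators of $C$. It is enough to check this when $|C|$ is a power of a prime $p$. For odd $p$, choose a first summand congruent to neither $0$ nor $x$ modulo $p$. For $p=2$, choose $1$. Since $2C$ has index at most two, every element of $C$ is a sum of at most three generators.

For $x=g+h\in2C$ with $g,h$ generators, put $\chi_C(x)=\varphi(g)\varphi(h)$. By $(*)$, this is well defined and is a character of $2C$. We claim it extends to a character of $C$ that agrees with $\varphi$ on generators.

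- If $|C|$ is odd, then $2C=C$, and the agreement follows from $(*)$ with three terms.
- If $|C|$ is even, fix a generator $e$. Since $\chi_C(2e)=\varphi(e)^2$, we may extend by $\chi_C(e)=\varphi(e)$. For any generator $g$, we have $\chi_C(g+e)=\varphi(g)\varphi(e)$, so $\chi_C(g)=\varphi(g)$.

Let $C'$ be another such subgroup. An element of $C\cap C'$ is a sum of at most three generators of $C$, and also of at most three generators of $C'$. By $(*)$, the characters $\chi_C$ and $\chi_{C'}$ agree on it.

Write $\chi_C(j)=\zeta^{js_C}$, with $s_C$ defined modulo $|C|$. We have shown that $s_C\equiv s_{C'}$ modulo $\gcd(|C|,|C'|)$ for all $C,C'$. By the Chinese remainder theorem, some $s$ is congruent to every $s_C$. Then $\hat f'(j)=\zeta^{js}\hat f(j)$ for all $j$, which means $f'(i+s)=f(i)$. ∎

## B Proof of Theorem 8

Take the one-dimensional query $\mu(c)=x_{\bar c}$ and all route queries with at most $12|V|+6$ legs. Suppose $w,w'$ satisfy the hypothesis. By the first query, each generator $a$ occurs the same number $n_a$ of times per period in both words. We may assume their common length $n$ is positive. By Example 7,
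$$
N_w(R,j)=N_{w'}(R,j)\tag{2}
$$
for all $j\ge1$ and all routes with at most $12|V|+6$ legs.

Split the generators that occur into connected components under dependence. For a component $T$, let $w_T$ be $w$ with all other letters deleted. Different components generate commuting subgroups, and $w=\prod_Tw_T$ in $A_\Gamma$. So it suffices to conjugate each $w_T$ to $w'_T$ by a word over $T$. Deleting the other letters preserves (2) for routes over $T$. We may therefore assume that every generator occurs and that dependence is connected on $V$.

### B.1 A criterion for conjugacy

Number the occurrences of $a$ in $w$ increasingly as $(a,i)$ for $i\in\mathbb Z$, with $(a,0)$ the first at a nonnegative position. Let $\varepsilon_a(i)$ be the sign of the letter at $(a,i)$.

For dependent $a\ne b$, let $\nu_{ab}(i)$ be the least $j$ such that $(b,j)$ comes after $(a,i)$. This function determines, and is determined by, the relative order of the occurrences of $a$ and $b$. By periodicity,
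$$
\varepsilon_a(i+n_a)=\varepsilon_a(i),\qquad \nu_{ab}(i+n_a)=\nu_{ab}(i)+n_b.
$$
Primes denote the corresponding objects for $w'$.

**Lemma 21.** *Suppose there are integers $s_a$ such that*
$$
\varepsilon'_a(i+s_a)=\varepsilon_a(i),\qquad \nu'_{ab}(i+s_a)=\nu_{ab}(i)+s_b\tag{3}
$$
*for all $i$, all $a$, and all $b\ne a$ dependent on $a$. Then $w$ and $w'$ are conjugate.*

*Proof.* Replacing every $s_a$ by $s_a+n_a$ preserves (3), so assume all $s_a\ge0$. Let $g$ be the word formed by the occurrences $(a,i)$ of $w'$ with $0\le i<s_a$, taken in order.

Fix dependent generators $a,b$, possibly equal. Let $y$ be the word formed by the occurrences $(e,i)$ of $w'$ with $e\in\{a,b\}$ and $0\le i<s_e+n_e$. Splitting at position $n$ shows that $y$ is the projection of $w'g$ to the generators $a,b$.

By (3), the map $(e,i)\mapsto(e,i-s_e)$ carries these occurrences into $w$, preserving letters and order. Splitting there at position $0$ shows that $y$ is also the projection of $gw$.

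Words with equal projections to all dependent pairs are equal in $A_\Gamma$. This is the standard projection lemma (Diekert and Rozenberg, 1995): the first letter of one word can be swapped to the front of the other, and one continues by induction. Hence $w'g=gw$. ∎

### B.2 Matching one occurrence

Fix a generator $o$. The *profile* of an occurrence of $o$ is the set of routes with at most $|V|$ legs that succeed there. We show that some occurrence $(o,s)$ of $w'$ has the same profile as $(o,0)$ in $w$.

First, routes can be undone modulo the period. Suppose a leg $(c,k,m)$, starting from the letter $c'$, leads from $p$ to $q$. Then $q<p+(k+2)n$. The numbers of occurrences of $\bar c$ and $\bar c'$ strictly between $q$ and $p+(k+2)n$ are determined by $k$, $m$ and the $n_a$. So there is a leg from $q$ to $p+(k+2)n$, and it is the same leg wherever the original one succeeds, in either word.

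Using these legs in reverse order, any route $P$ that succeeds somewhere extends to a route $P^*$ with twice as many legs. In both words, $P^*$ succeeds exactly where $P$ does, and it advances by a fixed multiple of $n$.

There are finitely many occurrences of $o$ modulo the period in the two words. Choose routes $P_1,\dots,P_q$ that distinguish all their distinct profiles, each belonging to at least one profile. Define $f:\mathbb Z/n_o\to\mathbb Z$ by
$$
f(i)=\sum_{h=1}^q2^h\,[P_h\text{ succeeds at }(o,i)\text{ in }w],
$$
and define $f'$ likewise for $w'$. Equal values mean equal profiles.

Each sum in Theorem 5 expands into a linear combination of numbers
$$
\#\{i\in\mathbb Z/n_o:\ P_{h_l}\text{ succeeds at }(o,i+d_l)\text{ for }l=1,\dots,r\},\qquad r\le6.\tag{4}
$$
To compute (4), form a route $R$ from $P_{h_1}^*,\dots,P_{h_r}^*$, placing a connecting leg $(c,k,k)$ after each. In the $l$th connecting leg, $c$ is the initial letter of $P_{h_{l+1}}$ and $k+1\equiv d_{l+1}-d_l\pmod{n_o}$. Indices $l$ are taken cyclically.

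The route $R$ succeeds at $(o,i+d_1)$ exactly when $i$ is counted in (4). It then advances by $jn$, for a $j\ge1$ that depends neither on $i$ nor on the word. So (4) equals $N_w(R,j)$.

Since $R$ has at most $6(2|V|+1)$ legs, equation (2) applies. Theorem 5 now gives an $s$ with $f'(s)=f(0)$, as required.

### B.3 Matching all occurrences

Choose a spanning tree of the dependence graph, rooted at $o$. Put $i_o=0$ and $i'_o=s$. When $b$ is a child of $a$, put $i_b=\nu_{ab}(i_a)$ and $i'_b=\nu'_{ab}(i'_a)$. We verify (3) for $s_a=i'_a-i_a$.

The tree path from $o$ to $a$ gives a route from $(o,0)$ to $(a,i_a)$ in $w$. It has at most $|V|-1$ legs, all with $k=0$. By equality of profiles it succeeds at $(o,s)$ in $w'$, where it leads to $(a,i'_a)$. Appending one more leg shows that the same single legs succeed at $(a,i_a)$ in $w$ and at $(a,i'_a)$ in $w'$.

Legs from $a$ to $a$ read the signs of all later occurrences of $a$. With periodicity, this gives the first equation of (3).

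Legs from $a$ to a dependent $b\ne a$ read how the later occurrences of $a$ and $b$ interleave. Thus, for $m\ge0$,
$$
\nu_{ab}(i_a+m)-\nu_{ab}(i_a)=\nu'_{ab}(i'_a+m)-\nu'_{ab}(i'_a).
$$
By periodicity there are integers $\kappa_{ab}$ such that
$$
\nu'_{ab}(i+s_a)=\nu_{ab}(i)+s_b+\kappa_{ab}\qquad\text{for all }i.
$$
If $b$ is a child of $a$, then $\kappa_{ab}=0$ by construction. The shifts then preserve the relative order of the occurrences of $a$ and $b$, so $\kappa_{ba}=0$ too.

Now take any dependent pair $a\ne b$. Let $\lambda$ be the composite of the maps $\nu$ along the tree path from $b$ to $a$. Then
$$
\lambda(j+n_b)=\lambda(j)+n_a,\qquad \lambda'(j+s_b)=\lambda(j)+s_a.
$$
Define
$$
D=\sum_{i\in\mathbb Z/n_a}\ \sum_{k=0}^{n_b-1}\bigl(\lambda(\nu_{ab}(i)+k)-i\bigr),
$$
and define $D'$ likewise for $w'$. The sum $\sum_{k=0}^{n_b-1}\lambda(j+k)$ increases by $n_a$ when $j$ increases by one. Substituting $i+s_a$ for $i$ in $D'$ therefore gives
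$$
D'=D+\kappa_{ab}\,n_a^2.\tag{5}
$$

It remains to show that route counts determine $D$. Fix $k$ and an integer $\delta$, and choose $j\ge1$ with $jn_a>\delta$. Consider the routes that start at an occurrence of $a$ and do the following, with all choices of signs and of the third entries of the legs:

1. Move to the $(k+1)$st next occurrence of $b$.
2. Follow the tree path to $a$, moving at each step to the next occurrence of the next generator.
3. Advance by $jn_a-\delta$ occurrences of $a$.

These routes have at most $|V|+1$ legs, and exactly one of them succeeds at each $(a,i)$. It ends at $(a,i+jn_a)$ if and only if $\lambda(\nu_{ab}(i)+k)-i=\delta$. So the number of $i\in\mathbb Z/n_a$ satisfying this equation is the sum of $N_w(R,j)$ over these routes.

By (2), that number is the same for $w'$. This holds for all $k$ and $\delta$, so $D=D'$. Equation (5) gives $\kappa_{ab}=0$, and Lemma 21 completes the proof. ∎

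## C Proof of Proposition 15

The construction adapts the labelling by hyperplanes of Haglund and Wise (2008). The use of commuting retractions follows Minasyan (2012).

The subgroup $N$ is normal. Let $Q=A_\Gamma/N$, and for $S\subseteq V$ let $Q_S$ be the image of $\langle S\rangle$ in $Q$. The endomorphism that kills the generators outside $S$ preserves $N$, so it induces a retraction $r_S:Q\to Q_S$. Since $r_Sr_T=r_{S\cap T}$, we have
$$
Q_S\cap Q_T=Q_{S\cap T}.\tag{6}
$$

Let $\mathrm{lk}(a)$ be the set of neighbours of $a$ in $\Gamma$. Form a graph $\hat\Gamma$ with vertices $[a,q]=(a,qQ_{\mathrm{lk}(a)})$, for $a\in V$ and $q\in Q$. Two vertices are adjacent when their first coordinates are. Lift words by
$$
L_q(a)=[a,q],\qquad L_q(a^{-1})=[a,qa^{-1}]^{-1},\qquad L_q(xy)=L_q(x)L_{qx}(y).
$$
Cancelling pairs lift to cancelling pairs. If $c,c'$ are independent, then $L_{qc'}(c)=L_q(c)$, so swaps in a word correspond exactly to swaps in its lift. Hence $L_q$ induces a map $A_\Gamma\to A_{\hat\Gamma}$. The restriction of $L_1$ to $N$ is a homomorphism, which we call $\iota$.

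Suppose $\iota(u)$ and $\iota(v)$ are conjugate. Write $u=gwg^{-1}$ and $v=hw'h^{-1}$, where $w,w'$ are shortest words for their conjugacy classes in $A_\Gamma$. Both words represent elements of $N$. So $\iota(u)$ and $\iota(v)$ are conjugate to $L_g(w)$ and $L_h(w')$, respectively.

These lifts are shortest in their conjugacy class, because the homomorphism $[a,q]\mapsto a$ does not increase length. By the first fact in §2.2, they are related by swaps and rotations.

Each such move comes from a change of $(g,w)$ that preserves $gwg^{-1}$. For swaps this was noted above. For rotations, moving the first letter of $L_g(cx)$ to the end gives $L_{gc}(xc)$, because $cx$ is trivial in $Q$. We may therefore assume that $L_g(w)$ and $L_h(w')$ are the same word. In particular, $w=w'$. If this word is empty, then $u=v=1$, so assume it is not.

Let $\delta$ be the image of $g^{-1}h$ in $Q$. We claim that $\delta\in Q_{\mathrm{lk}(a)}$ for every generator $a$ in $w$. Suppose this holds for the generators in a prefix $x$. Then $\delta$ commutes with $x$ in $Q$, so the next letter is lifted from $gx$ in one word and from $gx\delta$ in the other. If that letter is $a$, equality of the lifts gives $\delta\in Q_{\mathrm{lk}(a)}$. If it is $a^{-1}$, equality gives $a\delta a^{-1}\in Q_{\mathrm{lk}(a)}$. This is the same condition, since $a$ centralizes $Q_{\mathrm{lk}(a)}$. The claim follows by induction.

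By (6), $\delta$ is the image of some $y\in\langle S\rangle$, where $S$ is the intersection of the sets $\mathrm{lk}(a)$ over the generators in $w$. This element commutes with $w$. Therefore $hy^{-1}g^{-1}$ lies in $N$ and conjugates $u$ to $v$. ∎
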